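\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Ub{\mathbb{U}}
\def\U{\mathcal{U}}
\def\I{\mathcal{I}}
\def\T{\mathsf{T}}
\def\ok{\otimes k}
\def\es{\eta_*}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[Worst-Case Fluctuations of Truncated Kronecker Products]{Worst-Case Spectral Fluctuations of Truncations of Kronecker Products of Haar Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the empirical spectral distribution of
\[
\Pi_1U^{\ok}\Pi_2U^{\ok*}\Pi_1,
\]
where $U$ is an $n\times n$ Haar unitary matrix and $\Pi_1,\Pi_2$ are deterministic projections. We determine, up to logarithmic factors, the size of its fluctuations in L\'evy distance for the worst pair of projections. It is $k/n$ for $k\le\sqrt n$, stays at $n^{-1/2}$ for $\sqrt n\le k\le n$, and is $\sqrt k/n$ for $n\le k\le n^2$. For the Kronecker product of $r$ independent $n\times n$ Haar unitary matrices it is $\min(\sqrt r/n,n^{-3/4})$. Both results are cases of one formula that allows arbitrary dimensions and multiplicities. The lower bounds come from explicit projections and hold against every deterministic centering.
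\end{abstract}
\maketitle

\section{Introduction}

How accurately can the spectrum of a random matrix be predicted before the matrix is drawn? For the classical ensembles the prediction is correct up to a few eigenvalues. These ensembles have about as many random parameters as entries, and one expects to lose accuracy when a large matrix is built from few parameters.

The basic example for us is $\Pi_1U\Pi_2U^*\Pi_1$, where $U$ is Haar distributed on the unitary group $\Ub(n)$ and $\Pi_1,\Pi_2$ are orthogonal projections of ranks $pn$ and $qn$. As $n\to\infty$, its spectral distribution converges to the MANOVA law \cite{Wac80,Voi91},
\[
\mu_M=(1-\min(p,q))\delta_0+\max(p+q-1,0)\delta_1+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)}\one_{[\lambda_-,\lambda_+]}(x)\,dx,
\]
where $\lambda_\pm=p+q-2pq\pm2\sqrt{pq(1-p)(1-q)}$. The nontrivial eigenvalues form a Jacobi ensemble \cite{Col05}. Local laws near the scale $1/n$ are known for MANOVA matrices \cite{EF13} and for randomly rotated sums \cite{BES17}. Two general tools apply to such models without regularity assumptions. Chatterjee \cite{Cha07} used rank-one perturbations to bound the fluctuations of the distribution function by $\sqrt{\log n/n}$. E.~and M.~Meckes \cite{MM13a} used Hilbert--Schmidt perturbations to obtain the rate $n^{-2/3}$ in Wasserstein distance.

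Farrell and Nadakuditi \cite{FN15} proposed to save randomness by using a Kronecker power, and considered
\begin{equation}\label{eq:power}
\Pi_1U^{\ok}\Pi_2U^{\ok*}\Pi_1
\end{equation}
for arbitrary projections. For $k\le c_0\log n$ they state a local MANOVA law with error $n^{-\alpha}$ on windows of length about $n^{-\beta}$, where $\alpha+2\beta=\frac12-c_0$. They state a similar result for $U\otimes V$ with $V$ deterministic. They ask what happens when $n$ is fixed and $k$ grows, and what happens for independent factors of different dimensions.

The centering in these statements needs a correction. Take $k=2$, a projection $P$ of rank $n/2$, and $\Pi_1=P\otimes I$, $\Pi_2=I\otimes P$. Then \eqref{eq:power} is the projection $P\otimes UPU^*$, which has no eigenvalue in $(0,1)$. The same choice works for $U\otimes V$. Thus Theorems 2.1 and 2.2 in the arXiv version of \cite{FN15} do not hold for all projections. A result for all projections must compare the spectrum with a deterministic measure that is allowed to depend on them. We find how accurate such a result can be, up to logarithms, for all $n$ and $k$, and also for independent factors.

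Other work on Kronecker products of Haar matrices has treated eigenvalue spacings \cite{TSKZZ12}, asymptotic freeness and its tensor analogue \cite{CGM19,NP25}, moment estimates with matrix coefficients \cite{CY26}, and operator norms \cite{BC20,MS24}. Criteria for convergence to $\mu_M$ are given in \cite{Kun23}. We know of no earlier determination of the worst-case fluctuations of \eqref{eq:power} as a function of $n$ and $k$.

Section~\ref{sec:main} contains the theorems, some comments, and a plan of the proofs.

\section{Main result}\label{sec:main}

Write $F_\nu$ for the distribution function of a probability measure $\nu$ on $\R$. The L\'evy distance $L(\nu,\nu')$ is the least $\lambda\ge0$ such that
\begin{equation}\label{eq:levy}
F_\nu(x)\le F_{\nu'}(x+\lambda)+\lambda\quad\text{and}\quad F_{\nu'}(x)\le F_{\nu}(x+\lambda)+\lambda\qquad\text{for all }x.
\end{equation}
It metrizes weak convergence. When one measure has a bounded density, it is comparable to the largest discrepancy on an interval. It remains informative in the presence of atoms, which arbitrary projections do produce.

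Given a random unitary matrix $\U$ of size $N\times N$ and deterministic orthogonal projections $\Pi_1,\Pi_2$, let $\mu$ be the empirical spectral distribution of $\Pi_1\U\Pi_2\U^*\Pi_1$. The \emph{normalized rank} of a projection is its rank divided by the dimension of the space.

\begin{theorem}\label{thm:power}
Let $n\ge2$, $k\ge1$ and $\U=U^{\ok}$, with $U$ Haar distributed on $\Ub(n)$. Set
\[
\es:=\begin{cases}k/n,&k\le\sqrt n,\\ n^{-1/2},&\sqrt n\le k\le n,\\ \sqrt k/n,&n\le k\le n^2,\\ 1,&k\ge n^2,\end{cases}
\qquad u:=\log(e/\es).
\]
\begin{itemize}
\item[(a)] For all $p,q\in(0,1)$ there are projections $\Pi_1,\Pi_2$, with normalized ranks within $1/n$ of $p$ and $q$, such that every deterministic probability measure $\nu$ satisfies
\[
\P\big(L(\mu,\nu)\ge c\,\es\big)\ge c.
\]
Here $c>0$ depends only on $p$ and $q$.
\item[(b)] There is an absolute constant $C$ such that, for all $\Pi_1,\Pi_2$ and all $\tau>0$,
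\begin{equation}\label{eq:upper}
\P\big(L(\mu,\E\mu)>C\,\es\,u\sqrt{u+\tau}\,\big)\le e^{-\tau}.
\end{equation}
\end{itemize}
\end{theorem}

The next theorem contains the first. Let $n_1,\dots,n_r\ge2$ and $k_1,\dots,k_r\ge1$. Let $U_l\in\Ub(n_l)$ be independent and Haar distributed, and let $V$ be a deterministic unitary matrix of any size. Put
\begin{equation}\label{eq:general}
\U=U_1^{\otimes k_1}\otimes\cdots\otimes U_r^{\otimes k_r}\otimes V.
\end{equation}
The scale is now given by a knapsack problem:
\begin{gather}
\Lambda:=\max\Big\{\sum_{l}\frac{j_l^2}{n_l^2}\;:\;j_l\in\{0,1,\dots,k_l\},\ \sum_l\frac{j_l}{\sqrt{n_l}}\le1\Big\},\label{eq:Lambda}\\
\es:=\min\Big\{1,\ \max\Big(\sqrt\Lambda,\ \max_l\frac{\sqrt{k_l}}{n_l}\Big)\Big\},\qquad u:=\log(e/\es).\label{eq:eta}
\end{gather}
Write $n_{\min}$ and $n_{\max}$ for the smallest and largest of the $n_l$.

\begin{theorem}\label{thm:general}
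Let $\U$, $\es$ and $u$ be as in \eqref{eq:general}--\eqref{eq:eta}, and let $J:=\min\{u,\log(en_{\max}/n_{\min})\}$.
\begin{itemize}
\item[(a)] For all $p,q\in(0,1)$ there are projections $\Pi_1,\Pi_2$, with normalized ranks within $1/n_{\min}$ of $p$ and $q$, such that every deterministic probability measure $\nu$ satisfies
\[
\P\big(L(\mu,\nu)\ge c\,\es/\sqrt J\,\big)\ge c.
\]
Here $c>0$ depends only on $p$ and $q$.
\item[(b)] The bound \eqref{eq:upper} holds for all $\Pi_1,\Pi_2$ and all $\tau>0$, with an absolute constant $C$.
\end{itemize}
In particular, for $\U=U_1\otimes\cdots\otimes U_r$ with all $n_l=n$, we have $J=1$, and $\es$ is within a factor $2$ of
\[
\min\big(\sqrt r/n,\ n^{-3/4}\big).
\]
\end{theorem}

One might hope for better exponents if only projections with a MANOVA limit are admitted. The last theorem rules this out for equal dimensions and $p=q=\frac12$.

\begin{theorem}\label{thm:manova}
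In \eqref{eq:general} let all $n_l$ equal $n$, and let $n\to\infty$ through even values, with $r$, the $k_l$ and $V$ depending arbitrarily on $n$. There are projections with normalized ranks tending to $\frac12$ for which $\mu$ converges weakly, in probability, to the MANOVA law with $p=q=\frac12$, while for all large $n$ and every deterministic $\nu$,
\[
\P\big(L(\mu,\nu)\ge c\,\es/\log^4n\big)\ge c.
\]
Here $c>0$ is absolute.
\end{theorem}

\subsection{Remarks}
We first compare with the exponents of \cite{FN15}. Let $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$. The density of $\mu_M$ is bounded away from the edges, so integration by parts gives
\[
|m_\mu(E+i\eta)-m_{\mu_M}(E+i\eta)|\le C_\kappa\,L(\mu,\mu_M)/\eta
\]
for $E\in[\lambda_-+\kappa,\lambda_+-\kappa]$ and $0<\eta\le1$. Suppose that $k\le c_0\log n$ and that the mean is correct, in the sense that $L(\E\mu,\mu_M)\le n^{-1+o(1)}$. Then Theorem~\ref{thm:power}(b) gives error $n^{-\alpha}$ at $\eta=n^{-\beta}$ whenever $\alpha+\beta<1$. Our theorems do not say which projections have the correct mean.

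Since $\Lambda\le1/n_{\min}$, the spectrum is asymptotically deterministic for all projections exactly when $\max_lk_l/n_l^2\to0$. Once $k\ge n^2$, and in particular for fixed $n$ and large $k$, the fluctuations of \eqref{eq:power} can be bounded below independently of $n$. For $U\otimes V$ the scale is $1/n$, whatever the size of $V$.

Our lower bounds concern the worst pair of projections, and generic pairs fluctuate much less. We have not determined the correct powers of the logarithms.

\subsection{Outline of the Approach}
We call each of the $k_1+\dots+k_r$ random tensor positions in \eqref{eq:general} a \emph{leg}. Our main example records the parity of the number of legs in the state $e_1$. For a typical eigenvector, each leg is active with probability $2/n$. An active leg changes a principal angle, modulo $\pi/2$, by about $\pm|U_{11}|$, which is a random quantity of order $n^{-1/2}$.

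For $k\le n$, a mass of order $k/n$ therefore moves a distance of order $n^{-1/2}$, and the L\'evy distance sees the smaller of the two numbers. For $k\ge n$ the changes add up like a random walk with $k/n$ steps. With $r$ independent factors, $r$ atoms of mass about $1/n$ fall independently in an interval of length about $n^{-1/2}$. The distribution function then moves vertically by $\sqrt r/n$ and horizontally by $1/\sqrt{rn}$. These balance at $r=\sqrt n$, which gives $n^{-3/4}$.

Section~\ref{sec:conc} shows that no example does essentially worse. Rank-one perturbations and small rotations give two constraints on the gradient of a spectral statistic along the heat flow, and these become the two constraints in \eqref{eq:Lambda}. Section~\ref{sec:example} analyzes the examples, and Section~\ref{sec:proofs} completes the proofs.

Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The constants $c,C>0$ may change from line to line. They are absolute unless we say that they depend on $p,q$. We will use the inequality
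\begin{equation}\label{eq:single}
\min(k_l,\sqrt{n_l})/n_l\le2\sqrt\Lambda\qquad(1\le l\le r),
\end{equation}
which follows by taking a single nonzero $j_l$ in \eqref{eq:Lambda}.

\section{The Concentration Result}\label{sec:conc}

Fix $\Pi_1,\Pi_2$. Let $G=\Ub(n_1)\times\dots\times\Ub(n_r)$, and write $\mu_g$ for the value of $\mu$ at $g=(U_1,\dots,U_r)$. For $g,g'\in G$ let
\[
\rho_l:=\min\{\|X\|_2:\ X=X^*,\ U_l'=U_le^{iX}\}
\]
be the geodesic distance between their $l$th coordinates. Then
\[
D(g,g'):=3u\Big[\Big(\sum_l\frac{k_l\rho_l^2}{n_l}\Big)^{1/2}+\max_l\rho_l\Big]
\]
is a bi-invariant metric on $G$.

\begin{lemma}\label{lem:perturb}
If $g,g'$ differ only in the $l$th coordinate and $\rank(U_l-U_l')\le1$, then $L(\mu_g,\mu_{g'})\le2k_l/n_l$. For arbitrary $g,g'$,
\[
L(\mu_g,\mu_{g'})\le D(g,g')+4e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $\U,\U'$ be the two Kronecker products. Suppose that a unitary $\U''$ satisfies $\|\U-\U''\|\le\delta$ and $\rank(\U''-\U')\le\eps N$. Passing from $\U$ to $\U''$ changes $\Pi_1\U\Pi_2\U^*\Pi_1$ by at most $2\delta$ in norm. Passing on to $\U'$ changes it by a matrix of rank at most $2\eps N$. Weyl's inequalities give
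\begin{equation}\label{eq:weyl}
L(\mu_g,\mu_{g'})\le2\delta+2\eps.
\end{equation}
In the first case, changing one leg at a time shows that $\rank(\U-\U')\le k_lN/n_l$.

In the general case write $U_l'=U_le^{iX_l}$ with $\|X_l\|_2=\rho_l$. Scalar phases do not affect $\mu$, so we may replace $X_l$ by its traceless part, for which $\|X_l\|\le\|X_l\|_2\le\rho_l$. Then $\U'=\U e^{i\mathcal X}$, where $\mathcal X$ is the sum over all legs of the corresponding $X_l$ acting on that leg.

A uniformly chosen eigenvalue of $\mathcal X$ is a sum of independent centered variables. They are bounded by $b=\max_l\rho_l$, and their total variance is at most $v=\sum_lk_l\rho_l^2/n_l$. By Bernstein's tail bound, at most $2e^{-u}N$ eigenvalues exceed $\delta=\sqrt{2vu}+bu$ in absolute value. Replace those eigenvalues by zero to obtain $\mathcal X'$, and apply \eqref{eq:weyl} with $\U''=\U e^{i\mathcal X'}$. Since $u\ge1$, we have $2\delta\le D(g,g')$.
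\end{proof}

For a tuple $X=(X_l)$ of Hermitian matrices set
\[
|X|^2:=\sum_ln_l\|X_l\|_2^2,\qquad \partial_Xf(g):=\frac{d}{ds}f(ge^{isX})\Big|_{s=0}.
\]
This defines a bi-invariant Riemannian metric on $G$, with gradient $\nabla$, Laplacian $\Delta$ and heat semigroup $\T_t=e^{t\Delta/2}$. The operator $\T_t$ is an average of translations. It commutes with every $\partial_X$, and it is the product of the heat operators of the coordinates. Commutation and Jensen's inequality give the reverse Poincar\'e inequality (compare \cite[Section 4.7]{BGL14}):
\begin{equation}\label{eq:reverse}
t|\nabla\T_tf|^2\le\int_0^t\T_s|\nabla\T_{t-s}f|^2\,ds=\T_t(f^2)-(\T_tf)^2\le\T_t(f^2).
\end{equation}

By \cite[Theorem 15]{MM13b}, Haar measure on $\Ub(n)$ satisfies $\operatorname{Ent}(f^2)\le\frac{12}{n}\E|\nabla f|^2$ for the Hilbert--Schmidt metric. Tensorization and Herbst's argument then give, for Haar measure on $G$ with our metric and for smooth $f$,
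\begin{equation}\label{eq:herbst}
\P(|f-\E f|>x)\le2\exp\Big(-\frac{x^2}{12\sup|\nabla f|^2}\Big).
\end{equation}

The next lemma converts stability under rank-one perturbations, the property used in \cite{Cha07}, into a gradient bound. The proof combines the second moment calculation for a rank-one spike, familiar from \cite{KWB19}, with a derivative bound for polynomials, as in the polynomial method of \cite{CGV24}.

\begin{lemma}\label{lem:gradient}
Let $f:\Ub(n)\to\R$ be continuous, and suppose that $|f(U)-f(U')|\le1$ whenever $\rank(U-U')\le1$. Then $|\nabla\T_tf|\le300/\sqrt t$ for all $t>0$.
\end{lemma}

\begin{proof}
The statement is unchanged when the metric is multiplied by a constant, so in this proof we use $|X|=\|X\|_2$. Set
\[
K:=\sup_{t>0,\,U}\sqrt t\,|\nabla\T_tf(U)|.
\]
This is finite by \eqref{eq:reverse}, and we may assume that $K>0$.

Let $\nabla^j$ denote the array of all derivatives of order $j$ along an orthonormal basis, with its Euclidean norm. Applying \eqref{eq:reverse} to each entry gives
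$|\nabla^{j+1}\T_{s+s'}f|^2\le s^{-1}\sup|\nabla^j\T_{s'}f|^2$.
Dividing $t$ into $j$ equal parts, we obtain
\begin{equation}\label{eq:higher}
|\nabla^j\T_tf|\le K(j/t)^{j/2}\qquad(j\ge1).
\end{equation}

Choose $t,U$ so that the Hermitian matrix $Y=\sqrt t\,\nabla\T_tf(U)$ has $\|Y\|_2\ge K/2$. Normalizing the larger of its positive and negative parts gives $\Sigma\ge0$ with $\|\Sigma\|_2=1$ and $|\tr Y\Sigma|\ge K/4$. Write $\Sigma=\sum_a\sigma_av_av_a^*$ with $v_a$ orthonormal. Let $v=\sum_a\eps_a\sqrt{\sigma_a}\,v_a$, where the $\eps_a$ are independent uniform signs. Then $\E vv^*=\Sigma$. With $v'$ an independent copy of $v$,
\begin{equation}\label{eq:spike}
\big|\E(vv^*)^{\otimes j}\big|^2=\E|v^*v'|^{2j}=\E\Big(\sum_a\eps_a\sigma_a\Big)^{2j}\le(2j-1)!!\le j^j.
\end{equation}

Consider
\[
h(s):=\E\,\T_tf\big(Ue^{is\sqrt t\,vv^*}\big)-\T_tf(U),\qquad s\in\R.
\]
Being an average of translates of $f$, the function $\T_tf$ satisfies the hypothesis of the lemma. Hence $|h|\le1$. By \eqref{eq:higher} and the boundedness of $v$, the function $h$ is the sum of its Taylor series $\sum_{j\ge1}h_js^j$, where
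\[
h_j=\frac{t^{j/2}}{j!}\big\langle\nabla^j\T_tf(U),\E(vv^*)^{\otimes j}\big\rangle.
\]
We have $|h_1|\ge K/4$, while \eqref{eq:higher} and \eqref{eq:spike} give $|h_j|\le Kj^j/j!\le Ke^j$.

On $|s|\le1/(2e)$, the Taylor polynomial of degree $10$ is therefore bounded by $1+2^{-10}K$. Bernstein's inequality $|Q'(0)|\le\deg Q\cdot\max_{[-1,1]}|Q|$ for polynomials $Q$ yields
\[
\frac{K}{8e}\le10\,(1+2^{-10}K).
\]
It follows that $K\le300$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Phi$ be a real function of probability measures with $|\Phi(\nu)-\Phi(\nu')|\le L(\nu,\nu')$. There is a number $\phi$ such that
\[
\P\big(|\Phi(\mu)-\phi|>Cu\es\sqrt\tau\,\big)\le4e^{-\tau}\qquad\text{for all }\tau\ge1.
\]
\end{lemma}

\begin{proof}
Since $L\le1$, we may assume that $\es<1$. Then $\Lambda\le\es^2$, $k_l/n_l^2\le\es^2$ and $1/n_l\le\es$ for all $l$. Define
\[
f(g):=\inf_{h\in G}\big[\Phi(\mu_{gh})+D(1,h)\big]=\inf_{g'\in G}\big[\Phi(\mu_{g'})+D(g,g')\big].
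\]
The second expression shows that $f$ is $1$-Lipschitz for $D$. With Lemma~\ref{lem:perturb} it also gives
\begin{equation}\label{eq:approx}
|f(g)-\Phi(\mu_g)|\le4e^{-u}\le2\es.
\end{equation}
The first expression and Lemma~\ref{lem:perturb} show that a rank-one change of $U_l$ changes $f$ by at most $2k_l/n_l$. This property and the Lipschitz property both pass to averages of translates of $f$.

Fix $t>0$ and $g\in G$, and let $\gamma_l$ be the length of the $l$th component of $\nabla\T_tf(g)$. Run the heat flow in the other coordinates first, and then apply Lemma~\ref{lem:gradient} in the $l$th. This gives
\begin{equation}\label{eq:first}
\gamma_l\le\frac{600\,k_l}{n_l\sqrt t}.
\end{equation}

Next let $x\in\R^r$. Differentiate $\T_tf$ in the direction $X$ whose $l$th component is $x_l$ times a unit vector along the $l$th component of the gradient. Then $\|X_l\|_2=|x_l|/\sqrt{n_l}$, so the Lipschitz property gives
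\[
\sum_l\gamma_lx_l\le3u\es|x|+3u\max_l\frac{|x_l|}{\sqrt{n_l}},
\]
where $|x|$ is the Euclidean norm. The right side is the support function of the sum of a Euclidean ball and a weighted $\ell_1$ ball. By the separation theorem, $\gamma=\gamma'+\gamma''$ with
\begin{equation}\label{eq:second}
|\gamma'|\le3u\es,\qquad\sum_l\sqrt{n_l}\,|\gamma_l''|\le3u.
\end{equation}
Put $z_l=\min(\gamma_l,|\gamma_l''|)$. Then $\gamma_l\le|\gamma_l'|+z_l$, and so $|\gamma|\le3u\es+|z|$.

Let $B=\max(3u,600/\sqrt t)$. By \eqref{eq:first} and \eqref{eq:second}, the point $y_l=n_lz_l/B$ lies in the polytope
\[
0\le y_l\le k_l,\qquad\sum_ly_l/\sqrt{n_l}\le1.
\]
The convex function $\sum_ly_l^2/n_l^2$ attains its maximum at a vertex. At a vertex, all coordinates but at most one lie in $\{0,k_l\}$, and these contribute at most $\Lambda$. The remaining one contributes at most $4\Lambda$, by \eqref{eq:single}. Hence $|z|^2\le5B^2\es^2$. From \eqref{eq:second} we also have $|z|^2\le9u^2/n_{\min}\le9u^2\es$. Altogether,
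\[
\Gamma(t):=\sup_g|\nabla\T_tf(g)|^2\le Cu^2\es^2+C\min\big(\es^2/t,\ u^2\es\big).
\]
Splitting the integral at $t=\es$, we find
\begin{equation}\label{eq:Gamma}
\Gamma(1)+\int_0^1\Gamma(t)\,dt\le Cu^2\es^2.
\end{equation}

Let $(g_t)$ be Brownian motion on $G$ started from Haar measure, so that $g_1$ is Haar distributed. By It\^o's formula, $\T_{1-t}f(g_t)$ is a continuous martingale on $[0,1]$ with quadratic variation at most $\int_0^1\Gamma$. The exponential martingale inequality and \eqref{eq:Gamma} give
$|f(g_1)-\T_1f(g_0)|\le Cu\es\sqrt\tau$
outside an event of probability $2e^{-\tau}$. By \eqref{eq:herbst} and \eqref{eq:Gamma}, the same is true of $|\T_1f(g_0)-\E f|$. Take $\phi=\E f$ and use \eqref{eq:approx}.
\end{proof}

\section{The Examples}\label{sec:example}

From now on, a prime on a random quantity denotes its value for an independent copy of $(U_1,\dots,U_r)$. Our projections act as the identity on the space of $V$ and on all legs that are not mentioned. Those tensor factors have no effect on $\mu$.

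We begin with an example on one leg, which accounts for the scale $1/n$.

\begin{lemma}\label{lem:oneleg}
Let $p,q\in(0,1)$. On any leg of dimension $n$ there are projections, with normalized ranks within $1/n$ of $p$ and $q$, for which
$\P(L(\mu,\mu')\ge c/n)\ge c$. Here $c$ depends only on $p,q$.
\end{lemma}

\begin{proof}
Let $P,Q$ have ranks $\tilde pn,\tilde qn$, the integers in $[1,n-1]$ nearest to $pn,qn$. Then $\tilde p(1-\tilde p)\ge p(1-p)/4$, and likewise for $\tilde q$. Let $S=\int x\,d\mu=\frac1n\tr PUQU^*$. Schur orthogonality for the action of $\Ub(n)$ on traceless matrices gives
\[
\operatorname{Var}S=\frac{\tilde p(1-\tilde p)\tilde q(1-\tilde q)}{n^2-1}.
\]
Since $|\nabla S|\le2/n$, inequality \eqref{eq:herbst} gives $\E(S-S')^4\le C/n^4$. By the Paley--Zygmund inequality, $|S-S'|\ge c/n$ with probability at least $c$. Integrating \eqref{eq:levy} over $[0,1]$ shows that $|S-S'|\le2L(\mu,\mu')$.
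\end{proof}

For the main example we use legs whose dimensions lie in an interval $[m,2m)$. Three of them, of dimensions $d_1,d_2,d_3$ with $d_2$ the smallest, serve to place the fluctuating eigenvalues in the interior of $(0,1)$. Write $\C^{d_1}=\C^{d_2}\oplus K_1$ and $\C^{d_3}=\C^{d_2}\oplus K_3$. Let $S_{12}$ act on the first two legs as the flip $x\otimes y\mapsto y\otimes x$ on $\C^{d_2}\otimes\C^{d_2}$ and as the identity on $K_1\otimes\C^{d_2}$. Define $S_{23}$ on the last two legs in the same way. A similar pair of flips appears in a counterexample of Curran and Speicher \cite[Section 5]{CS09}.

In addition we choose some \emph{marked} legs, $j_l$ of which carry $U_l$. Let $A$ be the tensor product of the reflections $I-2e_1e_1^*$ over the marked legs. Define the projections
\[
P_0:=\tfrac12(I+S_{12}\otimes A),\qquad Q_0:=\tfrac12(I+S_{23}\otimes A).
\]
Let $\mu_0$ be the measure $\mu$ for the pair $P_0,Q_0$.

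We will see that $\mu_0$ depends only on the independent angles $\theta_l:=\arcsin|(U_l)_{11}|$. Since $|(U_l)_{11}|^2$ has the $\mathrm{Beta}(1,n_l-1)$ distribution,
\begin{equation}\label{eq:theta}
\P(\theta_l>x)=(\cos x)^{2n_l-2}\qquad(0\le x\le\pi/2).
\end{equation}
For each marked leg $h$, carrying $U_{l(h)}$, let $\xi_h$ take each of the values $\pm1$ with probability $1/n_{l(h)}$, and the value $0$ otherwise. Take these variables independent, and write $\P_\xi$ for probability over the auxiliary variables with the matrices held fixed. Set
\[
M:=\sum_h|\xi_h|,\qquad Z:=\sum_h\xi_h\theta_{l(h)},\qquad\omega:=\frac{d_2^3-d_2}{3d_1d_2d_3}\ge\frac1{16}.
\]
We count eigenvalues in the following intervals around $3/4$:
\[
\I(x):=\big[\cos^2(\tfrac\pi6+x),\ \cos^2(\tfrac\pi6-x)\big]\subset[0.5,\,0.94],\qquad0<x\le\tfrac\pi{12}.
\]

\begin{lemma}\label{lem:spectrum}
For $0<x\le\pi/12$,
\[
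0\le\mu_0(\I(x))-\omega\,\P_\xi\big(M\text{ is odd},\ |Z|\le x\big)\le\P_\xi\big(|Z|\ge\pi/12\big).
\]
\end{lemma}

\begin{proof}
Two projections $P,Q$ split the space into irreducible blocks of dimension one or two \cite{Hal69}. On a block of dimension two with principal angle $\psi\in(0,\pi/2)$, the matrix $PQP$ has eigenvalues $0,\cos^2\psi$, and $(2P-I)(2Q-I)$ has eigenvalues $e^{\pm2i\psi}$. On a block of dimension one, the first matrix is $0$ or $1$ and the second is $\pm1$. Consequently, if $e^{2i\psi}$ is a uniformly chosen eigenvalue of $(S_{12}\otimes A)\,\U(S_{23}\otimes A)\U^*$, then $\mu_0$ coincides on $(0,1)$ with half the law of $\cos^2\psi$. This unitary matrix is a tensor product, and we compute the spectrum of each factor.

Let $W=W_1\otimes W_2\otimes W_3$ be the part of $\U$ on the three special legs. Since $S_{23}$ acts trivially on the first leg, $WS_{23}W^*$ is unchanged if $W$ is replaced by $(W_2\oplus I)\otimes W_2\otimes W_3$. The latter matrix commutes with $S_{12}$. Thus $S_{12}WS_{23}W^*$ is conjugate to $S_{12}S_{23}$ for every $W$.

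On $(\C^{d_2})^{\otimes3}$ the product $S_{12}S_{23}$ is a cyclic shift. It has each of the eigenvalues $e^{\pm2\pi i/3}$ with multiplicity $(d_2^3-d_2)/3$, and its other eigenvalues equal $1$. On the blocks that involve $K_1$ or $K_3$, one of $S_{12},S_{23}$ is the identity, so the eigenvalues are $\pm1$. A uniformly chosen eigenvalue is therefore $e^{2i\psi_0}$, where $\psi_0\in\{0,\frac\pi2,\pm\frac\pi3\}$ and $\P_\xi(\psi_0=\pm\frac\pi3)=2\omega$.

On a marked leg we have the product of the reflections with normals $e_1$ and $U_le_1$. These two lines make the angle $\frac\pi2-\theta_l$. The eigenvalues are $-e^{\pm2i\theta_l}$, once each, and $1$ with multiplicity $n_l-2$. We may thus take
\[
\psi=\psi_0+\tfrac\pi2M+Z,
\]
with $\psi_0$ independent of the $\xi_h$.

Now $\cos^2\psi\in\I(x)$ if and only if $\psi$ is within $x$ of $\pm\frac\pi6+\pi\mathbb Z$. The number $\psi_0+\frac\pi2M$ is a multiple of $\frac\pi6$. It belongs to $\pm\frac\pi6+\pi\mathbb Z$ exactly when $\psi_0=\pm\frac\pi3$ and $M$ is odd. These two conditions together with $|Z|\le x$ therefore imply $\cos^2\psi\in\I(x)$. When $|Z|<\pi/12$ they are also necessary.
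\end{proof}

\begin{lemma}\label{lem:fluct}
There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and assume one of these conditions.
\begin{itemize}
\item[(i)] $1\le\sum_lj_l\le\sqrt{2m}$. In this case put $\sigma=(\sum_lj_l^2)^{1/2}/m$.
\item[(ii)] There are $j$ marked legs, all carrying the same matrix of size $m$, and $m\le j\le10^{-4}m^2$. In this case put $\sigma=\sqrt j/m$.
\end{itemize}
Then there are deterministic $x>0$ and $\delta\ge c\sigma$, with $x+\delta\le\pi/12$, such that
\begin{equation}\label{eq:fluct}
\P\Big(\mu_0(\I(x))\ge\mu_0'(\I(x+\delta))+\delta\Big)\ge c.
\end{equation}
\end{lemma}

\begin{proof}
Assume (i), and consider only indices with $j_l>0$. Note that $1/m\le\sigma\le\sqrt{2/m}$. We have $\E_\xi M\le3/\sqrt m$, and hence
\[
\P_\xi(M\ge3)\le(\E_\xi M)^3/6\le5m^{-3/2}.
\]
Let $w_l$ be the probability that $M=1$ and that the leg with $\xi_h\ne0$ carries $U_l$. For large $m$,
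\[
\frac{j_l}{2m}\le w_l\le\frac{2j_l}m,\qquad\sum_lw_l\le\frac3{\sqrt m}.
\]
By \eqref{eq:theta}, with probability $1-o(1)$ as $m\to\infty$, all $\theta_l$ and $\theta_l'$ are smaller than $\pi/24$. On this event $M\le2$ implies $|Z|<\pi/12$. Lemma~\ref{lem:spectrum} then gives, uniformly in $0<y\le\pi/12$,
\[
\mu_0(\I(y))=\omega\sum_lw_l\one(\theta_l\le y)+O(m^{-3/2}),
\]
and likewise for $\mu_0'$. Take $x=m^{-1/2}$ and $0<\delta\le x$. On the same event,
\begin{equation}\label{eq:diff}
\mu_0(\I(x))-\mu_0'(\I(x+\delta))=\omega(Y_1-Y_2)+O(m^{-3/2}),
\end{equation}
where
\[
Y_1=\sum_lw_l\big[\one(\theta_l\le x)-\one(\theta_l'\le x)\big],\qquad Y_2=\sum_lw_l\one(x<\theta_l'\le x+\delta).
\]

For large $m$, \eqref{eq:theta} gives $\frac1{10}\le\P(\theta_l>x)\le\frac12$. The terms of $Y_1$ are independent and symmetric, so $\E Y_1^2\ge c\sigma^2$ and $\E Y_1^4\le3(\sum_lw_l^2)^2\le48\sigma^4$. By symmetry and the Paley--Zygmund inequality, $\P(Y_1\ge c_1\sigma)\ge c_1$ for an absolute $c_1\in(0,1)$.

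The density of $\theta_l'$ on $[0,2x]$ is at most $4n_lx\le8\sqrt m$, so $\E Y_2\le24\delta$. Choose $\delta=c_1^2\sigma/100$. Markov's inequality gives $\P(Y_2>c_1\sigma/2)\le c_1/2$. Thus \eqref{eq:diff} is at least $c_1\sigma/32-O(m^{-3/2})$ with probability at least $c_1/2-o(1)$. Since $\sigma\ge1/m$, this proves \eqref{eq:fluct} for large $m$.

Now assume (ii). Put $S=\sum_h\xi_h$ and $s^2=\E_\xi S^2=2j/m\ge2$. There is a single angle $\theta$. We have $Z=\theta S$, and $M$ has the parity of $S$. For $|t|\le\pi$,
\[
0\le\E_\xi e^{itS}=\Big(1-\frac4m\sin^2\frac t2\Big)^j\le e^{-2s^2t^2/\pi^2}.
\]
Fourier inversion shows that $\P_\xi(S=a)\le1/s$ for every integer $a$. The value $t=\pi$ shows that $S$ is odd with probability at least $(1-e^{-4})/2\ge7/16$. An interval $[-b,b]$ contains at most $2b$ odd integers. With Chebyshev's inequality, these facts give
\[
\P_\xi(S\text{ is odd},\ |S|\le4s)\ge\tfrac38,\qquad\P_\xi(S\text{ is odd},\ |S|\le s/16)\le\tfrac18.
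\]

Take $x=\delta=s/(32\sqrt m)=\sqrt2\,\sigma/32$. By \eqref{eq:theta}, the event
\[
\sqrt m\,\theta\le\tfrac1{128},\qquad1\le\sqrt m\,\theta'\le2
\]
has probability at least $c$. On this event, $|S|\le4s$ implies $|\theta S|\le x$, and $|\theta'S|\le2x$ implies $|S|\le s/16$. Chebyshev's inequality also gives $\P_\xi(|\theta'S|\ge\pi/12)\le120\sigma^2$. By Lemma~\ref{lem:spectrum} and $\sigma\le10^{-2}$,
\[
\mu_0(\I(x))-\mu_0'(\I(2x))\ge\frac\omega4-120\sigma^2\ge\frac1{64}-0.012\ge\delta.\qedhere
\]
\end{proof}

\section{Choice of Legs and Proofs of the Theorems}\label{sec:proofs}

Write $\I^\lambda$ for the closed $\lambda$-neighborhood of a closed interval $\I$. By \eqref{eq:levy},
\begin{equation}\label{eq:interval}
\mu(\I)>\mu'(\I^\lambda)+2\lambda\quad\text{implies}\quad L(\mu,\mu')\ge\lambda.
\end{equation}
The derivative of $\cos^2$ has absolute value at least $\frac12$ on $[\frac\pi{12},\frac\pi4]$. For $x,\delta$ as in Lemma~\ref{lem:fluct} it follows that
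\begin{equation}\label{eq:nbhd}
\I(x)^\lambda\subset\I(x+\delta)\qquad\text{whenever }\lambda\le\delta/2.
\end{equation}
For deterministic $\nu$, the triangle inequality gives
\begin{equation}\label{eq:center}
\P\big(L(\mu,\nu)\ge\lambda/2\big)\ge\tfrac12\,\P\big(L(\mu,\mu')\ge\lambda\big).
\end{equation}
So it is enough to separate two independent copies of $\mu$. We first adjust the ranks.

\begin{lemma}\label{lem:ranks}
Let $p,q\in(0,1)$ and $\eps=\min(p,1-p,q,1-q)$. In the setting of Lemma~\ref{lem:fluct}, suppose that $m\ge1/\eps$ and that two further legs of dimension at least $m$ are available. Then there are projections, with normalized ranks within $1/m$ of $p$ and $q$, for which $\P(L(\mu,\mu')\ge c\eps^2\sigma)\ge c$.
\end{lemma}

\begin{proof}
On the two new legs choose projections $R_1,R_2$ with normalized ranks $\eps_1,\eps_2\in[\eps/2,\eps]$, and projections $\tilde R_1\le I-R_1$ and $\tilde R_2\le I-R_2$. Set
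\[
\Pi_1=P_0\otimes R_1\otimes I+I\otimes\tilde R_1\otimes I,\qquad
\Pi_2=Q_0\otimes I\otimes R_2+I\otimes I\otimes\tilde R_2.
\]
As the rank of $\tilde R_1$ increases, the normalized rank of $\Pi_1$ goes from at most $\eps$ to at least $1-\eps$, in steps of at most $1/m$. It can therefore be placed within $1/m$ of $p$. The same holds for $\Pi_2$ and $q$.

Decompose the first new leg according to $R_1$, $\tilde R_1$ and the complement of their sum. Decompose the second in the same way, using the conjugates of $R_2$ and $\tilde R_2$ by the matrix on that leg. The resulting nine blocks are invariant under $\Pi_1$ and $\U\Pi_2\U^*$. On eight of them, one of these two projections is $0$ or $I$. Hence $\mu=\eps_1\eps_2\mu_0$ on $(0,1)$. Now apply \eqref{eq:fluct}, \eqref{eq:nbhd} and \eqref{eq:interval} with $\lambda=\eps_1\eps_2\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
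In this proof the constants may depend on $p,q$. Let $n_0=\max(m_0,1/\eps,10^5)$, with $\eps$ as in Lemma~\ref{lem:ranks}. Whenever we use that lemma we set aside six legs. Three are for the flips, two are for the ranks, and one is kept for Theorem~\ref{thm:manova}.

Suppose first that $\es>3\sqrt\Lambda$. By \eqref{eq:single}, a factor with $k_l\le2n_l$ has $\sqrt{k_l}/n_l\le3\sqrt\Lambda$. Hence $\es=\min(1,\sqrt{k_l}/n_l)$ for some $l$ with $k_l>2n_l$. If $n_l\le n_0$, then $1/n_l\ge c\es$ and Lemma~\ref{lem:oneleg} suffices. Otherwise mark
\[
j=\min\big(k_l-6,\ \lfloor10^{-4}n_l^2\rfloor\big)
\]
legs carrying $U_l$. Condition (ii) of Lemma~\ref{lem:fluct} holds with $m=n_l$ and $\sigma\ge c\es$, and Lemma~\ref{lem:ranks} applies.

Suppose next that $\es\le3\sqrt\Lambda$, and let $(j_l)$ attain the maximum in \eqref{eq:Lambda}. The constraint implies $\sum_lj_l^2/n_l\le1$. The indices with $n_l>2/\Lambda$ therefore contribute at most $\Lambda/2$ to the maximum. The other dimensions lie between $n_{\min}$ and $\min(n_{\max},18/\es^2)$, so they are covered by at most $CJ$ intervals $[m,2m)$ with $m\ge n_{\min}$. Keep the interval with the largest contribution and set all other $j_l$ to zero. Then
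\begin{equation}\label{eq:class}
\sum_lj_l\le\sqrt{2m},\qquad\frac1m\Big(\sum_lj_l^2\Big)^{1/2}\ge\frac{c\,\es}{\sqrt J}.
\end{equation}

If $\sum_lj_l\le\sqrt{2n_0}$, then $1/m\ge c\es/\sqrt J$, and we use Lemma~\ref{lem:oneleg} on a leg with dimension in $[m,2m)$. Otherwise $m>n_0$ and $\sum_lj_l\ge7$. Decrease the smallest positive $j_l$ by one, and do this six times in all. Each step retains at least a quarter of $\sum_lj_l^2$, so \eqref{eq:class} remains valid with a smaller $c$. We have freed six legs with dimensions in $[m,2m)$. Condition (i) of Lemma~\ref{lem:fluct} holds with $\sigma\ge c\es/\sqrt J$, and Lemma~\ref{lem:ranks} applies.

In every case \eqref{eq:center} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
For $s\in\R$ set
\[
\Phi_s(\nu):=\min\{y\in\R:\ y+F_\nu(y)\ge s\}.
\]
Then $\Phi_s(\nu)\le x$ if and only if $s\le x+F_\nu(x)$. Comparing with \eqref{eq:levy} gives
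\[
L(\nu,\nu')=\sup_s|\Phi_s(\nu)-\Phi_s(\nu')|.
\]
The function $s\mapsto\Phi_s(\nu)$ is $1$-Lipschitz. For $\nu$ supported in $[0,1]$, it does not depend on $\nu$ outside $[0,2]$.

Take a grid in $[0,2]$ with spacing at most $\es$ and at most $4/\es$ points. At each grid point $s$, Lemma~\ref{lem:conc} provides a number $\phi_s$. Let $\mathcal G_\tau$ be the set of probability measures $\nu$ on $[0,1]$ such that
\[
|\Phi_s(\nu)-\phi_s|\le\delta_\tau:=Cu\es\sqrt{u+\tau+2}
\]
at all grid points. By the union bound,
$\P(\mu\notin\mathcal G_\tau)\le16\,\es^{-1}e^{-u-\tau-2}\le e^{-\tau}$.

If $\mu\in\mathcal G_\tau$ and $\mu'\in\mathcal G_u$, then $L(\mu,\mu')\le\delta_\tau+\delta_u+2\es$. Fix $\mu\in\mathcal G_\tau$ and average the inequalities \eqref{eq:levy} over $\mu'$. The event $\mu'\notin\mathcal G_u$ contributes at most $e^{-u}$. Therefore
\[
L(\mu,\E\mu)\le\delta_\tau+\delta_u+2\es+e^{-u}\le C\es\,u\sqrt{u+\tau}.\qedhere
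\]
\end{proof}

The last sentence of Theorem~\ref{thm:general} holds because in that case $\Lambda=\min(r,\lfloor\sqrt n\rfloor)/n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Take $r=1$ in Theorem~\ref{thm:general}. Then $J=1$ and $\sqrt\Lambda=\min(k,\lfloor\sqrt n\rfloor)/n$, so the two definitions of $\es$ agree up to a factor $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manova}]
Let $P$ be a projection of rank $n/2$ on one leg, and let $\mu_1$ be the measure $\mu$ for the pair $P,P$. It converges in probability to $\mu_M$ \cite{Wac80,Voi91}. If $\es\le n^{-1}\log^4n$, this pair works by Lemma~\ref{lem:oneleg} and \eqref{eq:center}.

Suppose that $\es>n^{-1}\log^4n$. For large $n$, the proof of Theorem~\ref{thm:general}(a) provides $P_0,Q_0$ satisfying \eqref{eq:fluct} with $\delta\ge c\es$, together with three unused legs. Let $R$ be a projection on $\C^n$ of normalized rank $\eps=\lfloor n/\log n\rfloor/n$, and set
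\begin{align*}
\Pi_1&=P_0\otimes R\otimes I\otimes I+I\otimes(I-R)\otimes I\otimes P,\\
\Pi_2&=Q_0\otimes I\otimes R\otimes I+I\otimes I\otimes(I-R)\otimes P.
\end{align*}
Their normalized ranks tend to $\frac12$. As in Lemma~\ref{lem:ranks}, the space splits into four invariant blocks. On the two mixed blocks the projections act on disjoint legs and commute. Thus $\mu$ is the sum of $\eps^2\mu_0+(1-\eps)^2\mu_1$ and a measure on $\{0,1\}$. In particular $\mu\to\mu_M$ in probability.

The $n/2$ nontrivial eigenvalues that make up $\mu_1$ have joint density proportional to $\prod_{a<b}(x_a-x_b)^2$ on $[0,1]^{n/2}$ \cite{Col05}. On $(0,1)$ the measure $\E\mu_1$ therefore has density
\[
\frac1n\sum_{0\le a<n/2}(2a+1)\mathcal P_a(2y-1)^2,
\]
where the $\mathcal P_a$ are the Legendre polynomials. The inequality $\sqrt{1-t^2}\,\mathcal P_a(t)^2\le2/(\pi a)$ for $a\ge1$ \cite[Theorem 7.3.3]{Sze75} bounds this density by an absolute constant on $[0.4,\,0.99]$.

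By Theorem~\ref{thm:power}(b), with probability $1-o(1)$ both $\mu_1$ and $\mu_1'$ are within L\'evy distance $\zeta=Cn^{-1}\log^{3/2}n$ of $\E\mu_1$. On that event, for $\lambda\le\delta/2$,
\[
\mu_1'(\I(x)^\lambda)\le\mu_1(\I(x))+C(\lambda+\zeta).
\]
Intersecting with the event in \eqref{eq:fluct} and using \eqref{eq:nbhd}, we have with probability at least $c$
\[
\mu(\I(x))-\mu'(\I(x)^\lambda)\ge\eps^2\delta-C(\lambda+\zeta).
\]
Since $\eps^2\delta\ge cn^{-1}\log^2n$, we have $\zeta=o(\eps^2\delta)$. The right side therefore exceeds $2\lambda$ when $\lambda$ is a small constant times $\eps^2\delta$. Such a $\lambda$ is at least $c\es/\log^2n$, and \eqref{eq:interval} and \eqref{eq:center} finish the proof.
\end{proof}

\end{document}
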